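# A strict hierarchy for the size of efficient sets in the number of criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show, for each fixed $p\ge2$, that a polytope on which *every* $p$-criteria linear program has few nondominated extreme outcomes can carry a $(p+1)$-criteria program with exponentially many. For $p=2$ we give an explicit combinatorial $n$-cube on which the two numbers are at most $2n+1$ and exactly $2^n$. For general $p$ we construct a simple polytope with $O(n^2)$ facets and data of polynomial length on which they are at most $n^{O(\log^2n)}$ and at least $2^n$. On these polytopes, almost every choice of $p+1$ criteria has few marginally efficient extreme points, although an open set of choices has at least $2^n$ efficient ones.

**Key words:** Multiple objective linear programming, efficient set, marginally efficient point, parametric simplex algorithm, shadow of a polytope.

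## 1. Introduction

Exact methods for multiple objective linear programming usually visit many nondominated extreme outcomes, and their cost depends on how many there are [12]. This is so even when the decision maker wants only the range of each criterion over the efficient set [8].

Ishii and Kuno [9] showed that the minimum of a criterion over the efficient set is attained at a *marginally efficient* extreme point, which is optimal for a weight vector on the boundary of the weight simplex. With three criteria, the search thus reduces to three parametric linear programs. Ehrgott and Tenfelde-Podehl [4] gave a related reduction to subproblems with one criterion fewer. Such methods rest on the expectation that removing a criterion makes the efficient set much smaller. For a single criterion matrix this can happen by accident. We ask whether it can be a property of the feasible set: can all $p$-criteria problems over a polytope be small while some $(p+1)$-criteria problem over it is huge?

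Earlier results do not answer this question. In the classical bad examples, two criteria already produce exponentially many outcomes [1, 6, 11]. For shortest paths, the quasi-polynomial upper bound for two criteria extends to three with a larger exponent [5]. The closest result is due to Chazelle, Edelsbrunner and Guibas [3]; see also Lagarias, Luo and Padrol [10]. They give 3-polytopes with $V$ vertices whose planar projections all have $O(\log V/\log\log V)$ vertices. However, a 3-polytope with $V$ vertices has more than $V/2$ facets, so its efficient sets are never large compared with its description.

In this paper, we will answer the question affirmatively for every fixed $p\ge2$, using simple polytopes with few facets. Let $\nu_p(X)$ be the largest number of nondominated extreme outcomes of a $p$-criteria linear program over $X$. In Section 2, we give an explicit cube with $2n$ facets such that
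$$\nu_2(X)\le 2n+1,\qquad \nu_3(X)=2^n .$$
Sections 3 and 4 are devoted to the main result, a polytope with $4n(n+p-1)$ facets such that
$$\nu_p(X)\le n^{O(\log^2n)},\qquad \nu_{p+1}(X)\ge2^n .$$
The main difficulty is the upper bound, which must hold for all criteria, with coefficients of arbitrary magnitude.

## 2. Structure of the Problem

Let $X\subset\mathbb R^N$ be a simple polytope, and consider

$$\mathrm{MP}(C)\quad\left|\begin{array}{ll}\text{`Maximize'}&Cx\\ \text{subject to}&x\in X,\end{array}\right.$$

where the rows of $C$ are the criteria. A *nondominated extreme outcome* is a vertex of $CX$ that no other point of $CX$ dominates. Equivalently, it is the unique maximizer over $CX$ of some strictly positive weight vector [12]. A vector $c$ *exposes* a vertex $v$ of $X$ if $v$ is the only maximizer of $c\cdot x$ over $X$.

### 2.1. Outcomes and marginally efficient points

Following [9], a vertex is *marginally efficient* if the nonzero weights $\lambda$ for which it maximizes $\lambda Cx$ include both a strictly positive one and one that is not strictly positive.

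**Lemma 2.1.**

(a) *Suppose that the vectors in any one subspace of dimension at most $p$ expose at most $s$ vertices of $X$. Then $CX$ has at most $s$ vertices for every $C$ with $p$ rows.*

(b) *For almost every $C$ with $p+1\le N$ rows, $\mathrm{MP}(C)$ has at most $(p+1)\nu_p(X)$ marginally efficient vertices.*

*Proof:* (a) Choose weights $\lambda^k$ exposing the vertices of $CX$. The optimal faces of the vectors $\lambda^kC$ in $X$ are disjoint. After a small generic perturbation of $C$, each $\lambda^kC$ exposes a vertex of its former optimal face.

(b) For almost every $C$, the rows are independent, and the span of any set of rows is transversal to every face of the normal fan that it meets outside the origin. By convexity, a marginally efficient vertex $v$ is optimal for some nonzero $\lambda\ge0$ with a zero entry $\lambda_i$. By transversality, we can perturb the positive entries of $\lambda$ so that $\lambda C$ exposes $v$. We can then make all entries except $\lambda_i$ positive. Hence $v$ gives a nondominated extreme outcome of the problem without criterion $i$, and distinct such vertices give distinct outcomes. ■

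### 2.2. The tricriteria case

Let
$$X_n=\Big\{x\in\mathbb R^n\ \Big|\ 0\le x_i\le1+\sum_{j>i}2(j-i-1)x_j,\quad i=1,\dots,n\Big\}.$$
The upper bounds are positive, so $X_n$ is a combinatorial cube. The first half of the next proof is the standard convexity argument for monotone recursions, used for example in [2]. The second half is a folding argument in the spirit of [1, 6].

**Theorem 2.2.** *We have $\nu_2(X_n)\le2n+1$. For the three criteria*
$$c^1_j=j-1-8^{-j},\qquad c^2_j=j+3-8^{-j},\qquad c^3_j=-3j-1-8^{-j},$$
*all $2^n$ vertices of $X_n$ are exposed by strictly positive weights. Hence $\nu_3(X_n)=2^n$.*

*Proof:* Write $t^+=\max\{t,0\}$. Given $c$, define recursively
$$y_j=c_j+\sum_{i<j}2(j-i-1)y_i^+ .\tag{2.1}$$
For $x\in X_n$,
$$c\cdot x=\sum_iy_ix_i-\sum_iy_i^+\sum_{j>i}2(j-i-1)x_j\le\sum_iy_i^+ .$$
Equality holds at the vertex $x(c)$ whose $i$th coordinate is at its upper bound if $y_i>0$ and is zero otherwise. This vertex is exposed if no $y_i$ vanishes.

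By induction, each $y_j$ is a convex function of $c$. On a segment of objectives, the set where $y_j\le0$ is therefore an interval. Thus $2n$ points divide the segment into open intervals on which $x(c)$ is constant. Each nondominated extreme outcome of a bicriteria problem is the only optimal outcome on an open interval of weights. Hence $\nu_2(X_n)\le2n+1$.

Now prescribe any signs for $y_1,\dots,y_n$, and define their absolute values backward by
$$|y_j|=8^{-j}-\sum_{i>j}2(i-j+1)y_i^+ .$$
Since $2\sum_{k\ge1}(k+1)8^{-k}=30/49$, induction gives $0<|y_j|\le8^{-j}$. Put $\alpha=2\sum_i(i+1)y_i^+$ and $\beta=-2\sum_iy_i^+$. Using $y_j-2y_j^+=-|y_j|$, we see that (2.1) holds for $c_j=\alpha+j\beta-8^{-j}$.

The point $(\alpha,\beta)$ lies in $[0,30/49]\times[-2/7,0]$. This rectangle is interior to the triangle with corners $(-1,1)$, $(3,1)$ and $(-1,-3)$, and these corners give $c^1$, $c^2$ and $c^3$. So the prescribed vertex is exposed by a strictly positive combination of the three criteria. ■

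## 3. The Feasible Set for the General Case

Fix $p\ge2$, and let $n$ be large. Put
$$r=p-1,\qquad D=n+r,\qquad N=nD .$$
Constants in $O(\cdot)$ depend only on $p$, and $\|\cdot\|$ is the maximum norm. We will perturb a product of $n$ copies of a polytope $Q\subset\mathbb R^D$. Perturbed products are a familiar source of large projections [1]; here the perturbation must also keep all $p$-dimensional projections small.

### 3.1. The building block

Define affine functions on $\mathbb R^D$ by $s_\rho=x_\rho$ for $\rho\le D$, by $s_{D+1}=1-\sum_\rho x_\rho$, and by
$$s_\rho=s_{\rho-D}+\dots+s_{\rho-1}-3^{D+1-\rho},\qquad \rho=D+2,\dots,4D .$$
Let $Q=\{x\mid s_\rho\ge0\text{ for all }\rho\}$. The set of constraints tight at a vertex is called its *basis*.

**Lemma 3.1.** *$Q$ is a simple polytope with $4D$ facets and at most $3D^2$ vertices. Every basis lies among $D+1$ consecutive indices. The sets $\Gamma_0=\{1,\dots,D\}$ and $\Gamma_1=\{3D+1,\dots,4D\}$ are bases.*

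*Proof:* Start with the simplex given by the first $D+1$ constraints. Before constraint $\rho$ is added, use $s_{\rho-D},\dots,s_{\rho-1}$ as coordinates, and put $\eta=3^{D+1-\rho}$. We claim that all the other constraints added so far are strict when these coordinates are nonnegative with sum less than $3\eta$.

This is clear for $\rho=D+2$. If it holds for $\rho$, suppose that $s_{\rho-D+1},\dots,s_\rho$ are nonnegative with sum less than $\eta$. Then $s_{\rho-D}>0$, and the old coordinates have sum $\eta+s_\rho<3\eta$. So the claim holds for $\rho+1$.

Consequently, constraint $\rho$ cuts off only the vertex with basis $\{\rho-D,\dots,\rho-1\}$ and creates $D$ nondegenerate vertices. All the assertions follow. ■

Translate $Q$ so that the mean of its vertices is the origin, and write $s_\rho=b_\rho-a_\rho\cdot x$ with $b_\rho>0$. Indices outside $\Gamma_0\cup\Gamma_1$ are called *middle* indices.

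Let $x^0,x^1$ be the vertices with bases $\Gamma_0,\Gamma_1$. For $t=0,1$, let $q_t$ be the positive multiple of $\sum_{\rho\in\Gamma_t}a_\rho$ with $q_t\cdot x^t=1$. Put $d=q_1-q_0$. Since $q_t$ exposes $x^t$ in $Q$, we have $d\cdot x^0<0<d\cdot x^1$.

### 3.2. Coupling the blocks

Write $Q^n=\{x\in\mathbb R^N\mid A^{\mathsf T}x\le b\}$. The columns $a_\iota$ of $A$ are indexed by $I=\{1,\dots,n\}\times\{1,\dots,4D\}$. The indices $(j,\rho)$ form *block* $j$, and a subscript $j$ on a vector in $\mathbb R^N$ or $\mathbb R^I$ denotes its $j$th block.

For $z\in\mathbb R^N$, let $Y(z)\ge0$ be the unique vector supported in a basis and satisfying $AY(z)=z$. The map $Y$ is continuous and acts block by block. On the normal cone of a basis $\sigma$, it coincides with a linear map $Y_\sigma$.

For $y\in\mathbb R^I$, let $\Pi y$ be the vector of its middle coordinates, and define $m(y)\in\mathbb R^n$ by
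$$m_i(y)=\sum_\rho b_\rho y_{(i,\rho)} .$$
Let $M$ be the $r\times n$ matrix with entries $i^k$, where $0\le k<r$ and $1\le i\le n$. For $m\in\mathbb R^n$, obtain $m_{>j}$ by replacing the first $j$ entries with zeros. Define linear maps $H,E:\mathbb R^I\to\mathbb R^N$ by
$$(Hy)_j=\big(Mm(y),\,m_{>j}(y)\big)\in\mathbb R^r\times\mathbb R^n,\qquad (Ey)_j=m_{j-1}(y)\,d,$$
where $m_0=0$.

For $G\subset I$, let $Z(G)$ be the span of the $a_\iota$ with $\iota\in G$. Let $\Xi(G)$ be the space of vectors in $\ker A$ supported in $G$.

**Lemma 3.2.** *There is an integer matrix $P$, with entries of polynomial length, such that $W=P\Pi+H$ has the following property. If $\dim\Xi(G_1)+\dim Z(G_2)\le N$, then*
$$\xi\in\Xi(G_1),\quad W\xi\in Z(G_2)\quad\Longrightarrow\quad\Pi\xi=0 .$$

*Proof:* Fix $G_1,G_2$. Write $\Xi(G_1)=\Xi_0\oplus\Xi_1$, where $\Xi_0=\Xi(G_1)\cap\ker\Pi$. Put $Z'=Z(G_2)+H\Xi_0$, so that $\dim Z'+\dim\Xi_1\le N$.

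It suffices that $W$ induce an injection $\Xi_1\to\mathbb R^N/Z'$. Since $\Pi$ is injective on $\Xi_1$, we can prescribe $W$ on $\Xi_1$ arbitrarily by choosing $P$. So the injection is guaranteed by the nonvanishing of a minor, which is a nonzero polynomial in $P$ of degree at most $N$.

There are at most $2^{8N}$ pairs $(G_1,G_2)$. The product of their polynomials is nonzero at some integer matrix with entries in $[0,N2^{8N}]$. ■

All data defined so far are rational and of polynomial length. We write $f=O^*(g)$ if $\|f\|\le2^{n^{O(1)}}g$, and $f\asymp g$ if each of $f,g$ is $O^*$ of the other. By Cramer's rule, the map $Y$ has Lipschitz constant $O^*(1)$, and the nonzero slacks at vertices of $Q$ are $\asymp1$. Cramer's rule also makes Lemma 3.2 quantitative: under its dimension condition,
$$\Pi\xi=O^*\big(\operatorname{dist}(W\xi,Z(G_2))\big)\qquad\text{for }\xi\in\Xi(G_1).\tag{3.1}$$

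Let $\epsilon=2^{-n^{c}}$, where the integer $c$ is sufficiently large in terms of $p$. None of the $O^*$ factors below depends on $c$, so any fixed positive power of $\epsilon$ outweighs them. Our feasible set is
$$X=\{x\in\mathbb R^N\mid (A-V)^{\mathsf T}x\le b\},\qquad V=\epsilon W+\epsilon^2E .\tag{3.2}$$

**Lemma 3.3.** *$X$ is a simple polytope with the same bases as $Q^n$. For each $c\in\mathbb R^N$, the equation*
$$z=c+VY(z)\tag{3.3}$$
*has a unique solution. The vector $c$ exposes the vertex with basis $\sigma$ if and only if the support of $Y(z)$ is $\sigma$.*

*Proof:* Each basic solution of $Q^n$ moves by $O^*(\epsilon)$ and remains a nondegenerate vertex. The right side of (3.3) is a contraction in $z$. At its fixed point, $y=Y(z)$ is nonnegative, is supported in a basis, and satisfies $(A-V)y=c$. By duality, the vertex with that basis maximizes $c\cdot x$.

As $c$ is arbitrary, $X$ is the convex hull of these vertices. The last assertion is the usual uniqueness condition at a nondegenerate vertex. ■

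### 3.3. Many outcomes with $p+1$ criteria

**Lemma 3.4.** *There are $p+1$ criteria whose strictly positive combinations expose at least $2^n$ vertices of $X$.*

*Proof:* Put $\kappa_j=\epsilon^{3j}$. For $(\tau,\xi)\in\mathbb R\times\mathbb R^r$, define $c(\tau,\xi)$ by
$$c_1=\kappa_1q_0-\epsilon(\xi,0)+\tau d,\qquad c_j=\kappa_jq_0-\epsilon(\xi,0)-\epsilon^2\kappa_{j-1}d\quad(j\ge2).$$

Fix $t\in\{0,1\}^n$. We construct numbers $m_j$ with $|m_j/\kappa_j-1|\le2\epsilon$ and vectors $z_j$, working backward from $m_n=\kappa_n$. Given $m_j,\dots,m_n$, put
$$z_j=\kappa_j(q_{t_j}+\eta_jd)+\epsilon(0,m_{>j}),$$
choosing $\eta_j$ so that $z_j\cdot x^{t_j}=m_j$. Since $|d\cdot x^{t_j}|\asymp1$, we have $\eta_j=O^*(\epsilon)$. Thus $z_j$ is interior to the normal cone of $\Gamma_{t_j}$. If $j\ge2$, continue with
$$m_{j-1}=\kappa_{j-1}\big(1+\epsilon(t_j+\eta_j)\big).$$

The resulting $z$ satisfies $\Pi Y(z)=0$ and $m(Y(z))=m$. Substitution shows that it solves (3.3) for $\tau=\kappa_1(t_1+\eta_1)$ and $\xi=Mm$. So $c(\tau,\xi)$ exposes the vertex with basis $(\Gamma_{t_1},\dots,\Gamma_{t_n})$.

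All these parameter vectors lie in $[-1,1]^p$. Take as criteria the values of the affine map $c(\cdot)$ at the $p+1$ corners of a simplex containing this cube in its interior. ■

## 4. Few Outcomes with $p$ Criteria

Fix a subspace $U\subset\mathbb R^N$ of dimension at most $p$. Let $\mathcal V$ be the set of vertices of $X$ exposed by vectors in $U$. We will prove that $|\mathcal V|\le n^{O(\log^2n)}$.

The plan is to show that every subset of $\mathcal V$ has a large part on which many additional constraints are tight. If this failed, we could select $p+1$ vertices whose exposing vectors are linearly independent.

### 4.1. Comparison of two vertices

For each $v\in\mathcal V$, fix an exposing vector $c^v\in U$. Let $z^v$ solve (3.3) for $c^v$, put $y^v=Y(z^v)$, and let $\sigma^v$ be the basis of $v$. For distinct $u,v\in\mathcal V$, define
$$e^{uv}=y^v-Y_{\sigma^u}z^v,\qquad \mu^{uv}=m(e^{uv}),\qquad G(u,v)=\{\iota\mid y^v_\iota>\epsilon^{3/2}\|e^{uv}\|\}.$$

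The vector $e^{uv}$ is the unique element of $\ker A$ that agrees with $y^v$ outside $\sigma^u$. Its $i$th block vanishes exactly when $u$ and $v$ have the same basis in block $i$. In particular, $e^{uv}\ne0$.

The number $\mu_i^{uv}$ is the sum of the $y^v_{(i,\rho)}$, weighted by the slacks at the vertex of $Q$ determined by the $i$th block of $\sigma^u$. Therefore
$$\mu_i^{uv}\ge0,\qquad\mu_i^{uv}\asymp\|e_i^{uv}\|.\tag{4.1}$$

Suppose that $\sigma^u$ and $\sigma^v$ share an index $(i,\rho)$. By Lemma 3.1, $e_i^{uv}$ is supported in $[\rho-D,\rho+D]$, and this interval misses $\Gamma_0$ or $\Gamma_1$. A linear dependency supported in this interval with zero middle coordinates is supported in a basis, and hence is zero. Cramer's rule gives
$$\mu_i^{uv}=O^*(\|\Pi e^{uv}\|)\quad\text{if }\sigma^u\cap\sigma^v\text{ meets block }i.\tag{4.2}$$

Let $L_u$ be the inverse of $\mathrm{Id}-VY_{\sigma^u}$, so that $L_u=\mathrm{Id}+O^*(\epsilon)$. From (3.3),
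$$z^v=L_uc^v+L_uVe^{uv}.\tag{4.3}$$
This also holds for $v=u$, with $e^{uu}=0$.

Consider a linear dependency $\sum_v\alpha_vc^v=0$ with at most $p+1$ terms, possibly including $u$. Some $\alpha_v$ with $v\ne u$ is nonzero, since $c^u\ne0$. We call the dependency *normalized at $u$* if $\max_v|\alpha_v|\|e^{uv}\|=1$. In that case (4.3) yields
$$\sum_v\alpha_vz^v=\epsilon We+O^*(\epsilon^2),\qquad\text{where } e=\sum_v\alpha_ve^{uv}.\tag{4.4}$$

**Lemma 4.1.** *For each $u\in\mathcal V$ there is a list of $n^{O(1)}$ subsets of $I$ such that, for every $v\in\mathcal V\setminus\{u\}$, some listed set $S$ satisfies $G(u,v)\subset S\subset\sigma^v$.*

*Proof:* Put $g=Y-Y_{\sigma^u}$. For $\zeta\in L_uU$, define
$$\hat z=\zeta+L_uVg(\zeta),\qquad S(\zeta)=\{\iota\mid Y_\iota(\hat z)>\tfrac12\epsilon^{3/2}\|g(\zeta)\|\}.$$

Take $\zeta=L_uc^v$. Since $e^{uv}=g(z^v)$, equation (4.3) gives successively
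$$z^v-\zeta=O^*(\epsilon\|e^{uv}\|),\qquad e^{uv}-g(\zeta)=O^*(\epsilon\|e^{uv}\|),\qquad z^v-\hat z=O^*(\epsilon^2\|e^{uv}\|).$$
Hence $G(u,v)\subset S(\zeta)\subset\sigma^v$.

It remains to count the sets $S(\zeta)$. Subdivide $L_uU$ four times by hyperplanes: first to make $g(\zeta)$ linear, then $\|g(\zeta)\|$, then $Y(\hat z)$, and finally to decide the inequalities defining $S(\zeta)$. Each round uses $n^{O(1)}$ hyperplanes per piece, in dimension at most $p$. There are thus $n^{O(1)}$ final pieces. ■

### 4.2. Reductions and free sets

For nonempty $\mathcal A\subset\mathcal V$, put
$$K(\mathcal A)=\bigcap_{v\in\mathcal A}\sigma^v,\qquad \delta(\mathcal A)=N-|K(\mathcal A)|,$$
and let $B(\mathcal A)$ be the set of blocks that miss $K(\mathcal A)$. Neither $\delta$ nor $B$ grows when we pass to a subset.

Let $\gamma=1/(4p+4)$. Until Lemma 4.5 is proved, fix $\mathcal A$ with at least two elements, and write $K,\delta,B$ for its data. A nonempty set $\mathcal A'\subset\mathcal A$ is a *reduction* if
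$$\delta(\mathcal A')\le(1-\gamma)\delta,\qquad\text{or}\qquad B\ne\emptyset\ \text{ and }\ |B(\mathcal A')|\le(1-\gamma)|B| .$$
Singletons are reductions. Let $\Delta$ be the largest size of a reduction.

If $B\neq\emptyset$, let $t_*$ be its $\lceil|B|/2\rceil$th smallest element. At least half of $B$ lies on each side of $t_*$, counting $t_*$ on both sides.

We call $\mathcal S\subset\mathcal A$ *free* if it has the following two properties.

**(F1)** For distinct $u,v\in\mathcal S$, we have $|G(u,v)\setminus K|\le\gamma\delta$, and $G(u,v)$ meets at most $\gamma|B|$ blocks of $B$.

**(F2)** Suppose that $B\ne\emptyset$ and that $u,v_1,\dots,v_p\in\mathcal S$ are distinct. Let $J$ consist of the blocks $j\in B$, $j\ge t_*$, that meet no $G(u,v_l)$. Then there is no $\rho$ with $(j,\rho)\in\sigma^u$ for all $j\in J$.

**Lemma 4.2.** *There is a constant $c_0$ such that a free set of size $k$ exists whenever $n^{c_0}k^{p+1}\Delta<|\mathcal A|$.*

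*Proof:* Fix $u$. If $v$ violates (F1), take the set $S$ given by Lemma 4.1. Then $\{w\in\mathcal A\mid S\subset\sigma^w\}$ is a reduction containing $v$. So at most $n^{O(1)}\Delta$ vertices $v$ violate (F1) for this $u$.

Next fix $v_1,\dots,v_p$. Each $G(u,v_l)$ is obtained by thresholding $y^{v_l}$, so as $u$ varies there are at most $(N+1)^p$ possibilities for $J$. If (F1) holds for the pairs $(u,v_l)$, then
$$|J|\ge(\tfrac12-p\gamma)|B|\ge\gamma|B| .$$
For such $J$ and any $\rho$, the vertices whose bases contain every $(j,\rho)$ with $j\in J$ form a reduction, if there are any. So at most $n^{O(1)}\Delta$ vertices $u$ satisfy (F1) for these pairs and violate (F2).

Sample $k$ vertices independently and uniformly from $\mathcal A$. The probability of a repetition or a violation is at most $n^{O(1)}k^{p+1}\Delta/|\mathcal A|$. ■

### 4.3. Locating the differences

Put $\theta=\epsilon^{1/(4p+4)}$. The next proof labels each vertex by a few of its blocks, in the manner of teaching sets [7].

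**Lemma 4.3.** *Let $\mathcal T$ be a nonempty free set, and let $0\le t\le n$. If $t<n$, assume that for all distinct $u,v_1,\dots,v_{p+1}\in\mathcal T$, some block $j\le t$ meets no $G(u,v_l)$. Then $\mathcal T$ has a subset of size at least $|\mathcal T|/n^{O(1)}$ in which all distinct $u,v$ satisfy*
$$\|\Pi e^{uv}\|\le\theta\|e^{uv}\|,\qquad \mu_i^{uv}\le\theta\|e^{uv}\|\quad(i>t).\tag{4.5}$$

*Proof:* Take distinct $u,v_1,\dots,v_{p+1}\in\mathcal T$. Since $\dim U\le p$, the vectors $c^{v_l}$ have a dependency. Normalize it at $u$, and let $e$ be as in (4.4). We first show that
$$\Pi e=O^*(\epsilon^{1/2}),\qquad m_i(e)=O^*(\epsilon^{1/2})\quad(i>t).\tag{4.6}$$

Let $G=\bigcup_lG(u,v_l)\setminus K$. By (F1), $|G|\le\delta/4$. Each $z^{v_l}=Ay^{v_l}$ is within $O^*(\epsilon^{3/2}\|e^{uv_l}\|)$ of $Z(K\cup G)$. So (4.4) gives
$$\operatorname{dist}(We,Z(K\cup G))=O^*(\epsilon^{1/2}).$$
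The coordinates of $e$ outside $\sigma^u\cup G$ are $O^*(\epsilon^{3/2})$. An element of $\ker A$ is determined by its coordinates outside $\sigma^u$, so $e$ is within $O^*(\epsilon^{3/2})$ of $\Xi(\sigma^u\cup G)$. Moreover,
$$\dim\Xi(\sigma^u\cup G)+\dim Z(K\cup G)\le|K|+2|G|\le N .$$
Thus (3.1) proves the first part of (4.6).

If $t<n$, take the block $j\le t$ provided by the assumption. In that block the left side of (4.4) is $O^*(\epsilon^{3/2})$. Hence $(We)_j$, and therefore $(He)_j$, is $O^*(\epsilon^{1/2})$. As $(He)_j$ contains $m_{>j}(e)$, the second part of (4.6) follows.

Call the coordinates of $\Pi$ and the functionals $m_i$ with $i>t$ *tests*. Each test depends on one block. Fix $u$, and choose vertices $v_1,v_2,\dots\in\mathcal T\setminus\{u\}$ and tests $\varphi_1,\varphi_2,\dots$ for as long as possible, subject to two conditions:

- $|\varphi_l(e^{uv_l})|>\theta\|e^{uv_l}\|$;
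- $v_l$ has the same basis as $u$ in the blocks of $\varphi_1,\dots,\varphi_{l-1}$.

Suppose that $p+1$ choices were possible. The matrix $\big(\varphi_k(e^{uv_l})/\|e^{uv_l}\|\big)_{k,l}$ is triangular, with entries $O^*(1)$ and determinant exceeding $\theta^{p+1}=\epsilon^{1/4}$ in absolute value. Its inverse is therefore $O^*(\epsilon^{-1/4})$. But by (4.6), it maps the norm-one vector $(\alpha_{v_l}\|e^{uv_l}\|)_l$ to a vector that is $O^*(\epsilon^{1/2})$. This is impossible.

So there are at most $p$ blocks such that (4.5) holds for every $v\ne u$ in $\mathcal T$ agreeing with $u$ in those blocks. Label $u$ by these blocks and its bases in them. There are at most $(3nD^2+1)^p$ labels, and the largest class with a common label is the required subset. ■

We call block $i$ *significant* for $(u,v)$ if $\mu_i^{uv}>\sqrt\theta\,\|e^{uv}\|$. By (4.1), every pair has a significant block. Let $\ell(u,v)$ denote the last one.

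**Lemma 4.4.** *There is a number $R=n^{O(\log n)}$ with the following property. For every free set $\mathcal T$ with $|\mathcal T|\ge R$, there are $v\in\mathcal T$, an index $t$, and a subset $\mathcal T'\subset\mathcal T\setminus\{v\}$ of size at least $|\mathcal T|/R$ such that*

(i) *$\ell(u,v)\le t$ for all $u\in\mathcal T'$;*

(ii) *$K(\mathcal T')$ meets each of the blocks $1,\dots,t$.*

*Proof:* Choose $k_0=n^{O(1)}$ so that Lemma 4.3 leaves at least two vertices when applied to a set of size $k_0$. Let $\omega\in(0,1/2]$ be a number to be fixed below, and assume that $|\mathcal T|\ge1/\omega$.

For $u\in\mathcal T$, let $t(u)$ be the least index such that at least $\omega|\mathcal T|$ vertices $v\in\mathcal T\setminus\{u\}$ satisfy $\ell(u,v)\le t(u)$. Let $t$ be the most frequent value of $t(u)$, and let $\mathcal T_0$ be the set on which it is taken. Then $|\mathcal T_0|\ge|\mathcal T|/n$. For each $u\in\mathcal T_0$, fewer than $\omega|\mathcal T|$ vertices $v\in\mathcal T$ have $\ell(u,v)<t$.

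We construct $\mathcal T_0\supset\mathcal T_1\supset\cdots$ so as to shrink
$$B_h=B(\mathcal T_h)\cap\{1,\dots,t-1\}.$$
Suppose that $B_h\ne\emptyset$ and
$$|\mathcal T_h|\ge8k_0^2\,\omega|\mathcal T| .\tag{4.7}$$
Every sequence of $k_0$ vertices of $\mathcal T_h$ contains an ordered pair $(u,v)$ of one of three kinds:

1. $u=v$;
2. $\ell(u,v)<t$;
3. $G(u,v)$ meets more than $\gamma|B_h|$ blocks of $B_h$.

Indeed, if kinds 1 and 3 are absent, then $(p+1)\gamma<1$ shows that Lemma 4.3 applies with $t-1$ in place of $t$. It produces a pair of kind 2.

By (4.7), a uniformly random pair from $\mathcal T_h$ is of each of the first two kinds with probability at most $1/(8k_0^2)$. Sampling $k_0$ vertices, we conclude that it is of kind 3 with probability at least $1/(2k_0^2)$. So some $u$ forms a pair of kind 3 with at least $|\mathcal T_h|/(2k_0^2)$ vertices $v$. Among these, keep the largest class sharing a set $S$ from Lemma 4.1. This gives $\mathcal T_{h+1}$ with
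$$|\mathcal T_{h+1}|\ge|\mathcal T_h|/n^{O(1)},\qquad|B_{h+1}|\le(1-\gamma)|B_h| .$$

The set $B_h$ becomes empty after $O(\log n)$ steps, and the total loss is $n^{O(\log n)}$, independently of $\omega$. Hence a choice $\omega=n^{-O(\log n)}$ ensures (4.7) throughout.

From the last set, keep the largest class $\mathcal T^*$ having a common basis in block $t$. It satisfies (ii) and has size at least $|\mathcal T|/n^{O(\log n)}$. Each $u\in\mathcal T^*$ has at least $\omega|\mathcal T|$ partners $v\in\mathcal T$ with $\ell(u,v)\le t$. By averaging, one $v$ is a partner of at least $\omega|\mathcal T^*|$ of them. These form $\mathcal T'$. ■

**Lemma 4.5.** *Every free set has at most $n^{O(\log n)}$ elements.*

*Proof:* Let $\mathcal S$ be a nonempty free set. If $B=\emptyset$, apply Lemma 4.3 with $t=n$. For a pair in the resulting subset, (4.2) and (4.5) would give $\mu_i^{uv}=O^*(\theta\|e^{uv}\|)$ for every $i$, contrary to (4.1). So that subset is a singleton, and $|\mathcal S|\le n^{O(1)}$.

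Now let $B\ne\emptyset$. By (F1), any $p+1$ of the sets $G(u,v)$ together meet at most $|B|/4$ blocks of $B$. Thus Lemma 4.3 applies with $t=t_*$. We pass to the resulting subset, in which (4.5) holds with $t=t_*$. By (4.2), a block in which two of its vertices share a basic index is not significant for that pair.

Suppose that $|\mathcal S|$ exceeds a sufficiently large bound of the form $n^{O(\log n)}$. Apply Lemma 4.4 successively $r-1$ times, each time to the subset just produced. We obtain vertices $v_1,\dots,v_{r-1}$, indices $0=t_0<t_1<\dots<t_{r-1}$, and a set $\mathcal T$ of at least three further vertices, such that:

- for $u\in\mathcal T$, all significant blocks of $(u,v_k)$ lie in $(t_{k-1},t_k]$;
- for distinct $u,w\in\mathcal T$, all significant blocks of $(u,w)$ lie in $(t_{r-1},n]$.

Take three vertices of $\mathcal T$ together with $v_1,\dots,v_{r-1}$. These are $p+1$ vertices, so their exposing vectors have a dependency with coefficients $\alpha$. Two of the three vertices from $\mathcal T$, say $w$ and $w'$, satisfy $\alpha_w\alpha_{w'}\ge0$. Call the third $u$, and normalize the dependency at $u$.

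In the sum $m(e)=\sum_{v\neq u}\alpha_v\mu^{uv}$, discard the nonsignificant entries of each $\mu^{uv}$, and call the result $\tilde\mu$. Then
$$m(e)=\tilde\mu+O^*(\sqrt\theta).$$
The vector $\tilde\mu$ has a constant weak sign on each of the $r$ intervals listed above, and no cancellation occurs in forming it. By (4.1) and the normalization, $\|\tilde\mu\|\asymp1$.

Choose a polynomial $f$ of degree at most $r-1$, with leading coefficient $\pm1$ and roots among the numbers $t_k+\frac12$, such that $f(i)\tilde\mu_i\ge0$ for all $i$. Then
$$\sum_if(i)\tilde\mu_i\ge2^{-r}\|\tilde\mu\| .$$
The left side is a linear combination of the entries of $M\tilde\mu$ with coefficients $n^{O(1)}$. Consequently, $q=(M\tilde\mu,0)\in\mathbb R^D$ satisfies $\|q\|\asymp1$.

Let $J$ be the set in (F2) for $u$ and the $p$ vertices $v_1,\dots,v_{r-1},w,w'$. It is nonempty by (F1). For $j\in J$, the terms with $v\ne u$ on the left side of (4.4) are $O^*(\epsilon^{3/2})$ in block $j$. Also $j\ge t_*$, so (4.5) makes both $\Pi e$ and $m_{>j}(e)$ of order $O^*(\theta)$. Therefore
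$$\alpha_uz^u_j=\epsilon\big(q+O^*(\sqrt\theta)\big)\qquad\text{for every }j\in J .$$

In particular, $\alpha_u\ne0$. Apply the single-block map $Y$ to $\operatorname{sign}(\alpha_u)q$, and let $\rho$ index its largest coordinate. That coordinate is $\asymp1$. Since $Y$ is positively homogeneous with Lipschitz constant $O^*(1)$, we obtain $y^u_{(j,\rho)}>0$ for every $j\in J$. This contradicts (F2). ■

### 4.4. The hierarchy

**Theorem 4.6.** *Fix $p\ge2$. For every sufficiently large $n$ there is a simple polytope $X$ of dimension $N=n(n+p-1)$, given by $4N$ inequalities with rational data of polynomial length, such that*
$$\nu_p(X)\le n^{O(\log^2n)},\qquad\nu_{p+1}(X)\ge2^n .$$
*The upper bound holds even for the total number of vertices of $CX$, for every real matrix $C$ with $p$ rows.*

*Proof:* Take $X$ from (3.2). Lemmas 3.3 and 3.4 give all the assertions except the upper bound.

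By Lemmas 4.2 and 4.5, every $\mathcal A\subset\mathcal V$ with at least two elements has a reduction of size at least $|\mathcal A|/n^{O(\log n)}$. Start with $\mathcal V$ and pass to such reductions repeatedly. Each step multiplies one of the positive integers $\delta\le N$ and $|B|\le n$ by at most $1-\gamma$, and neither ever increases. So a singleton is reached after $O(\log n)$ steps.

Hence $|\mathcal V|\le n^{O(\log^2n)}$. As $U$ was arbitrary, Lemma 2.1(a) completes the proof. ■

**Corollary 4.7.** *Fix $p\ge2$.*

(a) *On the polytope of Theorem 4.6, almost every choice of $p+1$ criteria has at most $n^{O(\log^2n)}$ marginally efficient vertices, while a nonempty open set of choices has at least $2^n$ efficient vertices. On the cube $X_n$, with $n\ge3$ and three criteria, the corresponding numbers are $6n+3$ and $2^n$.*

(b) *For infinitely many $F$, there is a simple polytope $X'$ with $F$ facets such that*
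$$\nu_p(X')\le F^2,\qquad \nu_{p+1}(X')\ge\exp\exp\big(\Omega((\log F)^{1/3})\big).$$
*In particular, a polynomial bound for $p$ criteria does not imply even a quasi-polynomial bound for $p+1$ criteria.*

*Proof:* (a) Use Lemma 2.1(b). A vertex exposed by a fixed positive weight vector remains exposed under small changes of the criteria.

(b) Let $k=n^{\Theta(\log^2n)}$ be an integer upper bound as in Theorem 4.6, and let $X'$ be the product of $X$ with a $k$-gon. Then $F=k+4N$. A $p$-dimensional image of $X'$ is a Minkowski sum of two polytopes with at most $k$ vertices each. Also $\nu_{p+1}(X')\ge2^n$, and $\log F=\Theta(\log^3n)$. ■

Part (a) shows that restricting the search to marginally efficient points, as proposed in [9], can remove an exponential number of candidates for any fixed number of criteria from three on. For $p\ge3$, our upper bound is quasi-polynomial, and the matrix $P$ comes from an existence argument. We do not know whether a polynomial bound for $p$ criteria is then compatible with an exponential one for $p+1$, as it is for $p=2$.

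## References

[1] Amenta, N. and G.M. Ziegler, "Deformed products and maximal shadows of polytopes", *Contemporary Mathematics* **223** (1999), 57–90.

[2] Amos, B., L. Xu and J.Z. Kolter, "Input convex neural networks", *Proceedings of the 34th International Conference on Machine Learning* (2017), 146–155.

[3] Chazelle, B., H. Edelsbrunner and L.J. Guibas, "The complexity of cutting complexes", *Discrete & Computational Geometry* **4** (1989), 139–181.

[4] Ehrgott, M. and D. Tenfelde-Podehl, "Computation of ideal and Nadir values and implications for their use in MCDM methods", *European Journal of Operational Research* **151** (2003), 119–139.

[5] Gajjar, K. and J. Radhakrishnan, "Parametric shortest paths in planar graphs", arXiv:1811.05115 (2018).

[6] Gärtner, B., C. Helbling, Y. Ota and T. Takahashi, "Large shadows from sparse inequalities", arXiv:1308.2495 (2013).

[7] Goldman, S.A. and M.J. Kearns, "On the complexity of teaching", *Journal of Computer and System Sciences* **50** (1995), 20–31.

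[8] Isermann, H. and R.E. Steuer, "Computational experience concerning payoff tables and minimum criterion values over the efficient set", *European Journal of Operational Research* **33** (1987), 91–97.

[9] Ishii, T. and T. Kuno, "A finite pivoting algorithm for minimizing a single criterion over the tricriteria efficient set", Technical Report ISE-TR-99-161, University of Tsukuba (1999).

[10] Lagarias, J.C., Y. Luo and A. Padrol, "Moser's shadow problem", arXiv:1310.4345 (2018 version).

[11] Murty, K.G., "Computational complexity of parametric linear programming", *Mathematical Programming* **19** (1980), 213–219.

[12] Steuer, R.E., *Multiple Criteria Optimization: Theory, Computation and Application*, John Wiley and Sons (N.Y., 1986).
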